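# The Kunnumkal–Topaloglu Method with Piecewise Constant Step Sizes Can Need Superpolynomially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunnumkal and Topaloglu (2008) gave a stochastic approximation method that converges to the optimal base-stock levels of a multi-period newsvendor problem. We study how far this guarantee can be strengthened, for backlogged demands and holding and backlogging costs that vary over the $\tau$ time periods. Let $\gamma=1/309$. For every large $\tau$, we construct costs such that, under any constant step size, suitable deterministic demands keep the optimality gap above $1/\mathrm{poly}(\tau)$ for $\exp(\tau^\gamma)/\mathrm{poly}(\tau)$ iterations. A similar bound holds for the last iterate of any schedule with at most $\tau$ constant stretches. For any step sizes that decrease to zero, a worst-case rate of $N^{-1/2}$ after $N$ iterations requires a constant of at least $\exp(\tau^\gamma)$. In the other direction, if the demand densities are bounded by $\rho$, then $\rho\,\mathrm{poly}(\tau)$ iterations reach any inverse polynomial gap. For constant step sizes and $\rho\le\exp(\tau^\gamma)$, the factor $\rho$ cannot be reduced below $\sqrt\rho$.

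## 1 INTRODUCTION

Stochastic approximation is an attractive way to compute base-stock levels, because it stores one number per time period and uses each demand sample once. The total expected cost is not convex in these levels, but Kunnumkal and Topaloglu (2008) found step directions under which the iterates converge to an optimal policy. Their proof is a backward induction with a constant that triples at each time period, and it gives no rate. Dynamic programming with empirical distributions, by comparison, has an optimality gap of $O(\tau/\sqrt N)$ after $N$ samples, for all bounded demand distributions. It is natural to ask whether a sharper analysis would give a comparable bound for stochastic approximation.

In this paper, we show that the method itself stands in the way. To see the difficulty, suppose that the demand is exactly 1 in each time period, the step size is $\alpha$, and all levels are near their optimal value 1. The update of the level $r_t$ then becomes

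$$r_t^{k+1}-r_t^k=r_{t+1}^{k+1}-r_{t+1}^k-\alpha\big[h_t\mathbf 1(r_t^k>1)-b_t\mathbf 1(r_t^k\le 1)\big],$$

where $h_t$ and $b_t$ are the holding and backlogging costs. The last level oscillates within $O(\alpha)$ of its optimum, and each earlier level inherits the motion of its successor. We choose the costs so that a block of time periods doubles both the length and the amplitude of the oscillation. Only $\mathrm{poly}(J)$ time periods are needed for $J$ doublings. As a result, reducing the step size does not remove the error until the step size is about $2^{-J}$.

We obtain four results, all for backlogged demands, with bounded demands, costs, step sizes and initial levels.

- For constant step sizes, one cost vector defeats every step size. No iterate is good for superpolynomially many iterations (Proposition 7).
- For schedules with at most $\tau$ constant stretches, such as doubling and step decay schedules, the last iterate satisfies no bound of the form $\mathrm{poly}(\tau)N^{-\beta}$ with $\beta>0$ (Proposition 8).
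- For arbitrary step sizes decreasing to zero, the last iterate satisfies no bound of the form $\mathrm{poly}(\tau)/\sqrt N$ (Proposition 9).
- If the demand densities are bounded by $\rho$, then the number of iterations needed is polynomial in $\tau$ and $\rho$ (Proposition 10). Proposition 7 shows that a power of $\rho$ must appear in such a bound.

The lower bounds use costs that vary over time, and they are asymptotic in $\tau$. We do not optimize the exponents, and we make no claim about horizons of practical size.

Section 2 discusses earlier work and Section 3 describes the method. Section 4 constructs the oscillations, Section 5 derives the lower bounds, and Section 6 proves the upper bound.

## 2 RELEVANT LITERATURE

Kunnumkal and Topaloglu (2008) prove almost sure convergence when the demands have Lipschitz distribution functions. They present the backlogging model with stationary costs and note that this is only a notational simplification. The closest finite-time result is due to Huh and Rusmevichientong (2014), who obtain the rate $N^{-1/2}$ for a related biased gradient method, with a constant that is exponential in the horizon. Bhandari and Russo (2024) study the global optimality of policy gradient methods for base-stock policies. Chen, Hu and Zhao (2024) obtain polynomial dependence on the horizon for such methods under smoothness and curvature assumptions. These papers analyze different step directions. We are not aware of an earlier superpolynomial lower bound for the method studied here.

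The statistical difficulty of the problem is well understood. Xie, Ma and Xin (2024) prove the rate $O(\tau/\sqrt N)$ for empirical optimization. Qin, Simchi-Levi and Zhu (2026) state this rate for time-varying costs and prove a matching lower bound. Han, Fan, Zhang and Zhou (2026) obtain the corresponding regret, up to logarithms, under censored lost sales. Our instances are statistically trivial, since one sample reveals a deterministic demand.

Our construction borrows from other fields. Lemma 6 is a discrete version of parametric frequency conversion with periodic phase correction; see Armstrong, Bloembergen, Ducuing and Pershan (1962). Its conserved quantity is of the type found by Manley and Rowe (1956), and its proof uses first order averaging; see Sanders, Verhulst and Murdock (2007). Rink and Sanders (2013) study a different amplification mechanism in feed-forward networks. Li, Wei, Chi and Chen (2023) prove an algorithm-specific lower bound in a similar spirit for softmax policy gradient. The proofs below are self-contained.

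## 3 MULTI-PERIOD NEWSVENDOR PROBLEM AND THE ALGORITHM

An instance has time periods $1,\dots,\tau$, independent demands $d_t\in[0,3]$, and unit holding and backlogging costs $h_t,b_t\in(0,1]$. The purchasing cost, the lead time and the initial inventory $x_1$ are zero. The base-stock policy with levels $r=(r_1,\dots,r_\tau)$ raises the inventory from $x_t$ to $y_t=x_t\vee r_t$, pays $h_t[y_t-d_t]^++b_t[d_t-y_t]^+$, and moves to $x_{t+1}=y_t-d_t$. We let $\mathrm{Gap}(r)$ be its total expected cost minus the optimal total expected cost.

Let $\ell_t(x)=h_t\mathbf 1(x>0)-b_t\mathbf 1(x\le0)$. Given levels and demands, set $\xi_{\tau+1}=0$, $s_{\tau+1}=0$ and

$$\xi_t(x)=\ell_t\big((x\vee r_t)-d_t\big)+\xi_{t+1}\big((x\vee r_t)-d_t\big),\qquad s_t=\xi_t(r_t).$$

These are equations (11) and (12) of Kunnumkal and Topaloglu (2008), and their method is as follows.

**Algorithm 1**

Step 1. Choose $r^1\in[0,3]^\tau$ and let $k=1$.

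Step 2. Draw fresh demands, evaluate the directions $s_t^k$ at $r^k$, and let $r_t^{k+1}=r_t^k-\alpha^ks_t^k$ for every $t$.

Step 3. Replace $k$ by $k+1$ and return to Step 2.

The step sizes $\alpha^k\in(0,1]$ are deterministic. All constants hidden in $O(\cdot)$ are absolute. We note that the level of a time period is never affected by earlier time periods.

**Lemma 1** *We have*

$$s_t\ge \ell_t(r_t-d_t)+s_{t+1},\tag{1}$$

*with equality if $t=\tau$ or $r_t-d_t\le r_{t+1}$. Moreover, $-6\tau^2\le r_t^k\le4\tau$ for all $t$ and $k$.*

**Proof** By backward induction, $\xi_{t+1}$ is nondecreasing, and it equals $s_{t+1}$ on $(-\infty,r_{t+1}]$. This gives the first claim.

Each level moves by at most $\tau$ per iteration. If $r_t>3\tau$, then every term of $s_t$ is positive. Hence $r_t^k\le4\tau$. If $r_t-r_{t+1}\le-4\tau$, then $r_t\le0$ and (1) is an equality, so this difference increases. Hence $r_t^k-r_{t+1}^k\ge-6\tau$. Since $r_\tau^k\ge-1$, the lower bound follows. □

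## 4 LARGE PERIODIC ORBITS

Suppose that the demands are deterministic, the step size is a constant $\alpha$, and (1) is an equality. Write $h_t=\kappa w(1-p)$ and $b_t=\kappa wp$, where $\kappa$ is a common scale. Let $v(k)=(r_t^k-d_t)/(\alpha\kappa)$, and let $u(k)$ be the same quantity for time period $t+1$, with $u=0$ if $t=\tau$. Then

$$v(k+1)-v(k)=u(k+1)-u(k)-w\big[\mathbf 1(v(k)>0)-p\big].\tag{2}$$

This section studies (2) on its own. A *stage* consists of a weight $w$, a cycle length $P$ and a count $m\in\{1,\dots,P-1\}$, with $p=m/P$. A *response* to a $P$-periodic input $u$ is a $P$-periodic solution $v$ of (2). An index $k$ with $v(k)>0$ is a *hit*. Summing (2) shows that a response has exactly $m$ hits per cycle.

A *chain* is a list of stages whose cycle lengths are nondecreasing powers of two. Its first stage has input 0, and each later stage has the response of its predecessor as input. Thus a chain lists time periods backwards. Responses need not be unique, so we fix an arbitrary *selection rule* that assigns a response to the last stage of every chain. We know the rule when we choose the stages.

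Let $J$ be a sufficiently large integer. Set $K=J^{308}$ and $\Delta=J^{-9}$, and let $P_0$ and $P_1$ be the smallest powers of two that are at least $J^{216}$ and $J^{320}$, respectively. A chain is *admissible* if it has fewer than $K$ stages and each stage satisfies

$$P\le2^JP_1,\qquad w\in J^{-216}\mathbb Z,\qquad w\le P_1,\qquad wp\le1,\qquad \min\{wp,\,w(1-p)\}\ge J^{-432}.$$

Adding (2) along an admissible chain shows that every stage satisfies

$$u(k+1)-u(k)+wp\le K.\tag{3}$$

### 4.1 PRELIMINARIES

The first lemma shows that responses exist and are reached quickly.

**Lemma 2** *If the input is periodic with the cycle length of the stage, then every solution $v$ of (2) eventually coincides with a response. Suppose also that the stage belongs to an admissible chain, $P\le2^JP_1$ is a multiple of its cycle length, and $|v(0)|\le RP$ with $R\ge1$. Then this happens within $(RJ)^{O(1)}P$ iterations.*

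**Proof** Suppose that two solutions differ by a multiple of $w$. Their distance falls by $w$ when the larger one is positive and the smaller one is not, and is unchanged otherwise. In particular, they never cross. This applies to $v(\cdot)$ and $v(\cdot+P)$ for any multiple $P$ of the cycle length, so $v(jP)$ is monotone in $j$. This sequence moves by multiples of $w$, decreases when it is large and increases when it is very negative. Hence it is eventually constant, and $v$ eventually equals a response $v^*$.

By (3), $v^*$ rises by at most $K$ per iteration. It takes both positive and nonpositive values, so $|v-v^*|\le(R+K)P$. Consider a cycle of length $P$ that ends with $v-v^*=z>0$. During this cycle, the distance falls at least once, and it falls whenever $-z<v^*(k)\le0$. If $\min v^*>-z$, there are $(1-p)P$ such indices. Otherwise, there are at least $\lfloor z/K\rfloor$, because $v^*$ climbs through this interval. The case $v<v^*$ is symmetric. Therefore, each cycle divides the distance by at least

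$$1+w\min\Big\{\frac1{2K},\ \frac{p}{R+K},\ \frac{1-p}{R+K}\Big\}.$$

The distance is a multiple of $w$ and $\log P=O(J)$, so the result follows. □

When working with cycle length $P$, we let $\omega=2\pi/P$ and use the scaled input $X=\omega u$ and the scaled response $Y=\omega v$. Write

$$X(k)=\sum_{-P/2<n\le P/2}\hat X(n)e^{in\omega k},\qquad \|X\|=\sum_{n\ne0}|\hat X(n)|.$$

This seminorm ignores constants. If $X$ has mean zero, then $|X|_\infty\le\|X\|$ and $\|X^2\|\le\|X\|^2$.

Let $If$ be the mean zero sequence with increments $\omega[f(k)-\operatorname{mean}f]$. If $S$ is the set of hits, then (2) reads

$$Y=X-wI\mathbf 1_S+\text{constant}.\tag{4}$$

For $n\neq0$, the operator $I$ multiplies the $n$-th coefficient by $\omega/(e^{in\omega}-1)=-\omega/2-i\lambda_n$, where

$$\lambda_n=\frac\omega2\cot\frac{n\omega}2=\frac1n+O(\omega),\qquad|\lambda_n|\le\frac1{|n|}.$$

The multiplier has modulus at most $\pi/(2|n|)$. Consequently,

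$$\|If\|\le3\,(\operatorname{mean}f^2)^{1/2},\qquad\|If\|=O(\log P)\operatorname{mean}|f|.\tag{5}$$

Let $H$ multiply the $n$-th coefficient by $i\lambda_n$, with $\lambda_0=0$, and let $U_z=e^{zH}$. The operator $U_z$ preserves the modulus of every coefficient.

We measure the difference between the two halves of a cycle by $e_X(k)=X(k)-X(k+P/2)$. Letting $a=\omega w$, the increment of $e_Y-e_X$ at $k$ is

$$-a\big[\mathbf 1_S(k)-\mathbf 1_S(k+P/2)\big].\tag{6}$$

This is always at most $a$, and it is nonpositive when $e_Y(k)>0$. Summing from the last index at which $e_Y\le0$, and using $e_Y(k+P/2)=-e_Y(k)$, we obtain

$$|e_Y|_\infty\le2|e_X|_\infty+a.\tag{7}$$

The next lemma shows that many light stages can imitate a smooth operation while barely changing $e_X$.

**Lemma 3** *Let $\epsilon\in\{J^{-6},J^{-108}\}$, $P\ge P_0$ and $|\beta|\le1/4$. Suppose that the input, after its mean is subtracted, is $X$ with $\|X\|\le1$. Then at most $3/\epsilon$ stages, each with $w=\epsilon^2$ and $\epsilon^2\le p\le1-\epsilon^2$, produce $Y$ with*

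$$\big\|Y-U_\epsilon\big(X+\epsilon\beta H(X^2)\big)\big\|=O(\epsilon^2).\tag{8}$$

*If $|e_X|_\infty\le\epsilon$, then the stages can be chosen so that we also have*

$$|e_Y-e_X|_\infty=O\big(\epsilon(|e_X|_\infty+\omega)\big).\tag{9}$$

**Proof** Let $\psi(x)=x+\beta x^2$, and let the $c_i$ be the points of $[-1,1]$ at which $\psi$ is a multiple of $\epsilon$. There are at most $2/\epsilon+1$ of them, and they are at least $2\epsilon/3$ apart. On $[-1,1]$, we have

$$\epsilon^2\sum_i\mathbf 1(x>c_i)=\epsilon\psi(x)+\text{constant}+O(\epsilon^2).$$

We use at most one stage of weight $\epsilon^2$ for each $c_i$. By (4) and (5), whatever the counts are, every response stays within $\zeta=9\epsilon$ of $X$ after its mean is subtracted.

Let $n_0=\lceil\epsilon^2P\rceil$. Counting indices in one cycle, set

$$m_i^-=\#\{X>c_i+2\zeta\}-n_0,\qquad m_i^+=\#\{X>c_i-2\zeta\}+n_0.$$

If $m_i^-<n_0$, we omit the stage and let $S_i$ be empty. Otherwise, if $m_i^+>P-n_0$, we omit the stage and let $S_i$ contain all indices. In the remaining case, we use a count in $[m_i^-,m_i^+]$ and let $S_i$ be the set of hits.

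Outside the band $\{|X-c_i|\le4\zeta\}$, the sets $S_i$ and $\{X>c_i\}$ differ in at most $2n_0$ indices. This is immediate for an omitted stage. For any other stage, if $S_i$ contains an index with $X<c_i-4\zeta$, then it contains all of $\{X>c_i-2\zeta\}$, so it contains at most $n_0$ such indices. Symmetrically, it misses at most $n_0$ indices with $X>c_i+4\zeta$.

Each index lies in $O(1)$ bands. Hence $\epsilon^2\sum_i[\mathbf 1_{S_i}-\mathbf 1(X>c_i)]$ has root mean square $O(\epsilon^2)+O(\epsilon\sqrt{n_0/P})=O(\epsilon^2)$. By (4) and (5), $\|Y-X+\epsilon I\psi(X)\|=O(\epsilon^2)$. Since $-I=H+\omega/2$ on mean zero sequences and $\omega=O(\epsilon^2)$, we obtain (8). The appendix shows how to choose the counts within $[m_i^-,m_i^+]$ so that (9) holds. □

### 4.2 CONSTRUCTION

The following proposition gives orbits whose amplitude is proportional to their cycle length, up to a factor of $J$.

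**Proposition 4** *For every selection rule, there is an admissible chain with the following properties.*

*(a) The response $v$ of each stage with cycle length $P$ satisfies $|v|_\infty\le P/2$.*

*(b) For each $P\in\{P_1,2P_1,\dots,2^JP_1\}$, two consecutive stages with cycle length $P$ have responses $v$ and $v'$, in this order, such that $v'-v\ge P/(4J)$ everywhere and $v'\ge P/(8J)$ on at least a third of each cycle.*

**Proof** We show by induction on $j$ that, for $P=2^jP_0\le2^JP_1$, the chain can be extended so that its last scaled response $X$ satisfies

(A.1) $|\hat X(1)|=1/J+O\big((j+1)J^{-6}\big)$,

(A.2) $\sum_{|n|\ge2}|\hat X(n)|\le2^{-j}J^{-1/2}+O(J^{-6})$.

Throughout, $j\le2J$. For $j=0$, we use one stage with $w=P_0/J$ and $m=1$. By (4) and (5), $|\hat X(1)|=(1+O(\omega^2))/J$ and $\|X\|=O(J^{-1}\log J)$, as required.

For the induction step, we double $P$. This halves the scaled sequence and moves each coefficient from $n$ to $2n$. Lemma 5 below then makes $|\hat X(1)|\ge\Delta$, while changing the moduli of the coefficients by $O(J^{-6})$ in total. Its additional hypothesis for $P>P_1$ follows from (A.1) and (A.2), because $P_1/P_0\ge J^{100}$. Next, Lemma 6 replaces $|\hat X(1)|$ by $2|\hat X(2)|+O(J^{-6})$ and reduces $|\hat X(2)|$ to $O(\Delta)$. Altogether, $|\hat X(1)|$ changes by $O(J^{-6})$, whereas the sum in (A.2) is at most half its old value plus $O(J^{-6})$.

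Whenever $P\ge P_1$, we finish the step with two stages of weight $J^{-6}$ and counts $P/4$ and $3P/4$. They change the sequence by $O(J^{-6})$ in seminorm, so the induction is complete. The counts determine the constants in their responses, which are

$$Y=A\Big[\cos(\omega k+\varphi)-\tfrac1{\sqrt2}\Big]+O(J^{-6}),\qquad Y'=A\Big[\cos(\omega k+\varphi)+\tfrac1{\sqrt2}\Big]+O(J^{-6})$$

for some $\varphi$ and $A=(2+o(1))/J$. Thus $Y'-Y\ge2/J$ everywhere, and $Y'\ge1/J$ where the cosine is nonnegative. Dividing by $\omega$ gives (b).

Every scaled response has seminorm at most 1 and takes both positive and nonpositive values. Hence its modulus is at most 2, which gives (a). Each induction step uses $O(J^{306})$ stages, so the chain has fewer than $K$ stages. The other admissibility conditions can be read from the stated weights and counts. □

Lemmas 5 and 6 supply the two operations used in the induction. The first creates a difference between the two halves of a cycle.

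**Lemma 5** *Let $P_0<P\le2^JP_1$, and let $X$ be $(P/2)$-periodic with $\|X\|\le1/4$. If $P>P_1$, assume also that $|\hat X(2)|\ge1/(4J)$ and $\sum_{|n|\ge3}|\hat X(n)|\le J^{-11/2}$. Then $O(J^{11})$ further stages produce $Y$ with $|\hat Y(1)|\ge\Delta$ and $\|Y-U_zX\|=O(J^{-6})$ for some $z$.*

**Proof** If $P\le P_1$, then one stage with $w=\Delta P$ and $m=1$ suffices by (4) and (5). Assume that $P>P_1$, and let $\sigma=J^{-2}$.

A *clip* is a stage with $w\ge K$ and $J^{-8}\le am\le2J^{-8}$, where $a=\omega w$. Round 0 consists of one clip with weight $K/\sigma$ and an odd count. Such a count exists because $a_0=\omega K/\sigma\le\Delta$. Each later round applies Lemma 3 a total of $J^4$ times with $\epsilon=J^{-6}$ and $\beta=0$, and then applies a clip of weight $K$. We stop at the first round $i$ with $2^ia_0\ge10\Delta$, so that $i\le2J$.

In each round, the applications of Lemma 3 implement $U_\sigma$ with error $O(J^{-8})$, and the clip contributes an error of $O(J^{-7})$ by (5). The output of round $i$ is therefore within $O(J^{-6})$ of $U_{i\sigma}X$. It remains to bound $|\hat Y(1)|$ from below.

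*Location of the hits.* We identify the index $k$ with the angle $\omega k$. Up to a constant, the output of round $i$ equals $A\cos(2(\omega k-\theta_i))+O(J^{-11/2})$, where $A\ge1/(2J)$ and $\theta_i=\theta_0-i\sigma\lambda_2/2$. Let $W_i=[\theta_i-\sigma/10,\theta_i+\sigma/10]$. Since $A\sigma^2\ge J^{-5}/2$, every value within $\sigma/20$ of $\theta_i$ exceeds every value outside $W_i\cup(W_i+\pi)$. There are more than $m$ indices within $\sigma/20$ of $\theta_i$. Hence all hits of the clip lie in $W_i$ or $W_i+\pi$. Let $m_1$ and $m_2$ be the numbers of hits in these two windows.

Define the arc $G_i=(\theta_0-\pi+\sigma/10,\ \theta_i-\sigma/10)$. It lies between $W_i-\pi$ and $W_i$. For $i\ge1$, both $G_i$ and $W_i$ are contained in $G_{i-1}$, because $\lambda_2/2>1/5$.

*Effect of a clip.* Let $V$ and $Y$ be the input and the response of the clip in round $i$. By (6), $e_Y-e_V$ is constant between the windows and falls by $a(m_1-m_2)$ across $W_i$. It also changes sign under a shift by $\pi$. Therefore,

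$$e_Y-e_V=a(m_1-m_2)/2\quad\text{on }G_i.\tag{10}$$

We claim that, if $|e_V|_\infty+2a<am/2$, then

$$a(m_1-m_2)/2\ge\min_{W_i}e_V-2a.\tag{11}$$

Place the index 0 at the start of $W_i$. We can write $Y(k)=Z(k)-aN(k)$, where $N(k)$ counts the hits in $[0,k)$ and $Z(k)=V(k)+amk/P+\text{constant}$. By (3) and $w\ge K$, the sequence $Y$ does not increase at a hit and increases by at most $a$ elsewhere. Hence $Y\le a$. It follows that

$$z_1=\max_{W_i}Z-am_1\qquad\text{and}\qquad z_2=\max_{W_i+\pi}Z-am$$

are both at most $a$. Considering the last hit in a window shows that $z_j>-a$ whenever $m_j\ge1$. Since $Z(k+P/2)=Z(k)-e_V(k)+am/2$, we have

$$z_2-z_1=a(m_1-m_2)/2-e^*$$

for some $e^*$ between the minimum and the maximum of $e_V$ on $W_i$. If $m_2=0$, then the left side is at most $2a$ and the right side exceeds $2a$, which is impossible. The case $m_1=0$ is excluded in the same way. Hence $|z_2-z_1|\le2a$, and (11) follows.

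*Growth over the rounds.* In round 0, we have $e_V=0$ and $m_1-m_2$ is odd. After replacing $\theta_0$ by $\theta_0+\pi$ if necessary, (7) and (10) give $e_Y\ge a_0/2$ on $G_0$ and $|e_Y|_\infty\le a_0$.

After round $i$, let $L_i=\min_{G_i}e_Y$ and $E_i=|e_Y|_\infty$. The later clips have $a=\sigma a_0$. As long as $E_{i-1}=O(\Delta)$, both (9) and (11) apply, and together with (7) and (10) they give

$$L_i\ge2L_{i-1}-O\big(\sigma(E_{i-1}+a_0)\big),\qquad E_i\le2E_{i-1}+O\big(\sigma(E_{i-1}+a_0)\big).$$

Since $i\sigma\le2/J$, induction yields $E_i\le(1+o(1))2^ia_0=O(\Delta)$ and $L_i\ge(1/2-o(1))2^ia_0$.

The arc $G_i$ covers $(\theta_0-\pi,\theta_0)$ except for a part of length $O(1/J)$. Consequently, after the last round,

$$2|\hat Y(1)|\ge\operatorname{mean}\big[e_Y(k)\sin(\theta_0-\omega k)\big]\ge(1/\pi-o(1))\,2^ia_0\ge2\Delta.\qquad\square$$

The second operation converts the second harmonic into the first and doubles its amplitude.

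**Lemma 6** *Let $P\ge P_0$, $\|X\|\le1/3$ and $|\hat X(1)|\ge\Delta$. Then $O(J^{306})$ further stages, all with responses of seminorm at most 1, produce $Y$ with*

$$|\hat Y(1)|=\sqrt{|\hat X(1)|^2+4|\hat X(2)|^2}+O(\Delta),\qquad\sum_{|n|\ge2}|\hat Y(n)|\le\sum_{|n|\ge3}|\hat X(n)|+O(\Delta).$$

**Proof** Let $\mu=\Delta^4$, $\epsilon=\mu^3$ and $\Omega=2\lambda_1-\lambda_2=3/2+O(\omega)$. A *block* consists of $\mu^{-4}$ applications of Lemma 3, where application $j=0,1,\dots$ uses

$$\beta_j=2\mu^2\cos(\Omega j\epsilon+\varphi).$$

We choose the phase $\varphi$ below. Let $X_j$ be the sequence after $j$ applications, with its mean subtracted, and let $Z_j=U_{-j\epsilon}X_j$. By (8),

$$Z_{j+1}=Z_j+\epsilon\beta_jU_{-j\epsilon}H\big((U_{j\epsilon}Z_j)^2\big)+O(\epsilon^2)$$

in seminorm. The error terms add up to $O(\mu^2)$ over the block. Since $\sum_j\epsilon|\beta_j|\le2\mu$, we have $Z_j=Z_0+O(\mu)$, so replacing $Z_j$ by $Z_0$ in the quadratic terms costs another $O(\mu^2)$. Up to these errors, the block adds to $\hat Z_0(n)$ the quantity

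$$i\lambda_n\sum_{l+l'\equiv n\ (\mathrm{mod}\ P)}\hat Z_0(l)\hat Z_0(l')\sum_j\epsilon\beta_j\,e^{i(\lambda_l+\lambda_{l'}-\lambda_n)j\epsilon}.\tag{12}$$

Consider the frequency $\chi=\lambda_l+\lambda_{l'}-\lambda_n$ for nonzero $l,l',n$. If $l+l'=n$, then

$$|\chi|=\frac1q+\frac1{q'}-\frac1{q+q'}+O(\omega)$$

for some positive integers $q,q'$. This equals $\Omega$ when $q=q'=1$, and is at most $7/6+O(\omega)$ otherwise. If $l+l'=n\pm P$, then two of $|l|,|l'|,|n|$ are at least $P/4$, so $|\chi|\le1+O(\omega)$.

Summing geometric series, the inner sum in (12) is $\mu e^{\mp i\varphi}+O(\mu^2)$ when $\chi=\pm\Omega$, and $O(\mu^2)$ in all other cases. Write $f_1=\hat Z_0(1)$ and $f_2=\hat Z_0(2)$. Up to an error of seminorm $O(\mu^2)$ and the operator $U_{1/\mu}$, the block changes only the coefficients at $\pm1$ and $\pm2$, according to

$$f_1\mapsto f_1+2i\mu\lambda_1e^{i\varphi}f_2\bar f_1,\qquad f_2\mapsto f_2+i\mu\lambda_2e^{-i\varphi}f_1^2.$$

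Choose $\varphi$ so that the increment of $f_1$ has the same argument as $f_1$. The increment of $f_2$ then has the argument of $-f_2$. Hence $A_1=|f_1|$ and $A_2=|f_2|$ become

$$A_1+2\mu A_1A_2+O(\mu^2)\qquad\text{and}\qquad|A_2-\mu A_1^2/2|+O(\mu^2).$$

In particular, $A_1^2+4A_2^2$ changes by $O(\mu^2)$.

We repeat blocks until $A_2\le\Delta$. Each block increases $A_1$ by at least $\mu\Delta^2$, so at most $1/(\mu\Delta^2)$ blocks are used. The accumulated changes in $A_1^2+4A_2^2$ and in the total modulus of the other coefficients are therefore $O(\Delta^2)$. These estimates also keep the seminorm below $\sqrt5/3+o(1)<1$, which justifies each use of Lemma 3. The number of stages is at most $(\mu\Delta^2)^{-1}\cdot\mu^{-4}\cdot3\mu^{-3}=3J^{306}$. □

## 5 LOWER BOUNDS

Throughout this section, $\tau$ is sufficiently large, $\gamma=1/309$, and $C$ is a sufficiently large absolute constant. We set

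$$J=\lfloor\tau^{1/308}\rfloor,\qquad\kappa=1/(2P_1),\qquad\delta=1/(32J),$$

so that $\exp(\tau^\gamma)\le2^{J/4}$. An admissible chain defines fewer than $\tau$ time periods, with costs $h_t=\kappa w(1-p)$ and $b_t=\kappa wp$ in $[J^{-O(1)},1]$.

For $2^{-J}\le\alpha\le1$, we say that $P\in\{P_1,\dots,2^JP_1\}$ *matches* $\alpha$ if $P_1/2<\alpha P\le P_1$. For the stages with cycle length at most this $P$, Proposition 4(a) gives $\alpha\kappa|v|\le1/4$. For the pair in Proposition 4(b), we have $\alpha\kappa(v'-v)\ge2\delta$ everywhere, and $\alpha\kappa v'\ge\delta$ on a third of each cycle.

### 5.1 CONSTANT STEP SIZES

In the first result, the costs are fixed before the step size and the initial levels are chosen.

**Proposition 7** *There are costs for $\tau$ time periods with the following property. For every constant step size $\alpha\in(0,1]$, every $r^1\in[1,2]^\tau$ and every $\rho\in[2,\infty]$, there are demands, uniform on intervals of length $1/\rho$ and deterministic if $\rho=\infty$, such that with probability 1*

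$$\mathrm{Gap}(r^k)\ge\tau^{-C}\qquad\text{for all }k\le\tau^{-C}\min\{\sqrt\rho,\ \exp(\tau^\gamma)\}.$$

**Proof** Use the rule that selects the response reached from $v(0)=0$ in Lemma 2. The responses with cycle length at most $P$ then take values in $(J^{-216}/P)\mathbb Z$. Place the chain of Proposition 4 at the end of the horizon, and let $h_t=b_t=1$ in the earlier time periods.

We may assume that $\sqrt\rho\ge\tau^C$. The demand $d_t$ will be uniform on $[\bar d_t,\bar d_t+1/\rho]$, where $\bar d_t=1$ unless specified otherwise. Ordering up to $\bar d_t$ shows that the optimal cost is at most $\tau/\rho$. Let $\alpha_0=\max\{2^{-J},J^{430}/\sqrt\rho\}$. We consider two cases.

First, assume that $\alpha<\alpha_0$, and let $\bar d_1=r_1^1-1$. Since $|s_1|\le\tau$, we have $r_1^k\ge\bar d_1+1/2$ for all $k\le1/(2\tau\alpha_0)$. The holding cost of the first time period gives the result.

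Second, assume that $\alpha\ge\alpha_0$, and let $P$ match $\alpha$. For each time period whose stage has cycle length at most $P$ and response $v$, let $\bar d_t=r_t^1-\alpha\kappa v(1)\in[3/4,9/4]$. We claim that $r_t^k=\bar d_t+\alpha\kappa v(k)$ for all $k$ in these time periods. If this holds at iteration $k$, then $r_t^k-d_t\le1/4<r_{t+1}^k$, so (1) is an equality. Moreover, a positive value of $\alpha\kappa v(k)$ is at least $\alpha\kappa J^{-216}/P\ge1/\rho$. Hence $r_t^k>d_t$ if and only if $v(k)>0$, with probability 1. The update is therefore (2), and the claim follows by induction.

Let $t$ and $t+1$ be the time periods of $v'$ and $v$ in Proposition 4(b). At each iteration, either $r_t^k\ge\bar d_t+\delta$ or $r_{t+1}^k\le\bar d_{t+1}-\delta$. In the former case, at least $\delta-1/\rho$ units are held in time period $t$. In the latter case, either at least $1/2$ unit is held in time period $t$, or at least $\delta$ units are backlogged in time period $t+1$. In all cases, the gap is at least $J^{-O(1)}-\tau/\rho\ge\tau^{-C}$. □

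For finite $\rho$, these demands have Lipschitz distribution functions. Also, only finitely many step sizes enter the statement, so they can be continued to satisfy $\sum_k\alpha^k=\infty$ and $\sum_k(\alpha^k)^2<\infty$. Thus the slow behavior is compatible with the demand and step size assumptions of Kunnumkal and Topaloglu (2008).

### 5.2 VARYING STEP SIZES

We now let the costs depend on the step sizes, and we start all levels at an arbitrary common value $r_0\in[0,3]$.

Small step sizes are handled by a one-period instance. Suppose that $\sum_{k<N}\alpha^k\le M$ with $M\ge1$. Take $h_1=b_1=1/(2M)$, and let the demand be whichever of 0 and 3 is farther from $r_0$. The level moves by at most $1/2$, so

$$\mathrm{Gap}(r^N)\ge1/(2M).\tag{13}$$

**Proposition 8** *Let $N\le\exp(\tau^\gamma)$, and suppose that $\alpha^1,\dots,\alpha^{N-1}$ consist of at most $\tau$ constant stretches. Then there is an instance with at most $\tau$ time periods and deterministic demands for which $\mathrm{Gap}(r^N)\ge\tau^{-C}$.*

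**Proof** Call the sum of the step sizes over a set of iterations its *mass*. Let $\Lambda$ be a sufficiently large fixed power of $\tau$. If every stretch has mass below $\Lambda$, then (13) gives the result.

Otherwise, take the last stretch with mass at least $\Lambda$, and consider a final portion of it with mass in $[\Lambda,\Lambda+1]$. Its step size satisfies $\alpha\ge\Lambda/N\ge2^{-J}$. Let $P$ match $\alpha$, and let all demands equal 1.

We define a selection rule by running Algorithm 1, imagining that this stretch continues forever. Suppose that the time periods after $t$ already follow their responses and stay within $1/4$ of 1. Add time period $t$, using an admissible stage with cycle length at most $P$.

While $r_t-r_{t+1}>1$, inequality (1) shows that this difference falls by at least $\alpha h_t$ per iteration. By Lemma 1, it is at most 1 after a further mass of $J^{O(1)}$. It then remains at most 1, since it can rise only when $r_t\le1$, and only by $\alpha b_t\le\kappa$. From this point on, (2) holds. By Lemma 1 and $\alpha\kappa P>1/4$, Lemma 2 applies with $R=O(\tau^2)$. Hence the level reaches a response after a further mass of $J^{O(1)}$. The rule selects this response, and is arbitrary on all chains not covered by this description.

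Apply Proposition 4 to this rule, and cut the chain after the pair in (b) with cycle length $P$. The mass bounds above do not depend on $\Lambda$. We can therefore choose $\Lambda$ so that all levels follow their responses within the first $\Lambda/2$ units of mass of the portion.

Now add one more time period at the front, numbered 1, with $h_1=1$ and $b_1=\delta/(4\tau\Lambda)$. Let $D^k=r_1^k-r_2^k$. By (1),

$$D^{k+1}\le D^k-\alpha^k\ell_1(r_1^k-1).\tag{14}$$

We have $r_2^k\ge1+\delta$ on a third of each cycle. If $D^k>-\delta$ throughout a cycle, then $r_1^k>1$ on that third, so $D^k$ falls by at least $\alpha P/4$ over the cycle. Since $D^k=O(\tau^2)$, we reach $D^k\le-\delta$ before the stretch ends.

The remaining mass is at most $2\tau\Lambda$, so (14) gives $D^N\le-\delta/2$. Hence $r_2^N\ge1+\delta/4$ or $r_1^N\le1-\delta/4$. The cost of $r^N$ is at least $\min\{h_2,b_1\}\delta/4\ge\tau^{-C}$, whereas the optimal cost is zero. □

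The next result covers step sizes that may change at every iteration.

**Proposition 9** *Suppose that the step sizes are nonincreasing and tend to zero. For infinitely many $N$, there is an instance with at most $\tau$ time periods and deterministic demands for which $\mathrm{Gap}(r^N)\ge\exp(\tau^\gamma)/\sqrt N$.*

**Proof** Let $\Gamma=2^{J/2}$. If $\alpha^k\le1/(\Gamma\sqrt k)$ for all large $k$, then (13) with $M=3\sqrt N/\Gamma$ gives the result. Otherwise, there are arbitrarily large $N$ with $\alpha^N>1/(\Gamma\sqrt N)$, and we let $N$ tend to infinity through these values.

Let $P=2^JP_1$ and $\eta=J^{-216}/P$. Let $B$ be an integer bounding the number of iterations in Lemma 2 for $R=1$. Set $W=2^K(2B+P+1)$ and $\nu=\eta/(4W)$. These numbers do not depend on $N$.

The interval $[N/2,N]$ contains order $N/W$ disjoint windows of $W$ consecutive iterations, and $\alpha^1/\alpha^N\le\Gamma\sqrt N$. Hence, in one of these windows, all step sizes equal $(1+o(1))\alpha$ for some $\alpha>1/(\Gamma\sqrt N)$.

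For each admissible chain, form the instance with unit demands and modify its last time period by adding $\kappa\nu$ to the backlogging cost and subtracting $\kappa\nu$ from the holding cost. For the time period of the $n$-th stage, let $v_n(k)=(r_t^k-1)/(\alpha\kappa)$.

Suppose that $|v_n(k)|\ge P/(16J)$ for some chain, some $n$ and some $k$ in the window. Cutting the chain after stage $n$ and considering the cost of the first time period, we obtain

$$\mathrm{Gap}(r^k)\ge J^{-O(1)}2^J\alpha\ge\exp(\tau^\gamma)/\sqrt k$$

for large $N$, as required.

It remains to rule out the possibility that $|v_n|<P/(16J)$ throughout the window for all chains. In that case, (1) is an equality in the window because $\alpha\to0$. Let $\bar v_n$ start from 0 at the beginning of the window and have increments $-\sum_{i\le n}w_i[\mathbf 1(v_i(k)>0)-p_i]$. Its values lie in $\eta\mathbb Z$.

The increments of $v_n-\bar v_n$ equal $\nu+o(1)$, so this difference is increasing and rises by less than $\eta$ over the window. Round it up to a multiple of $\eta$ and add $\bar v_n$, and call the result $\tilde v_n$. Then $|\tilde v_n-v_n|<\eta$, and $\tilde v_n>0$ if and only if $v_n>0$. The rounded difference changes at most once, and on either side of the change $\tilde v_n$ solves (2) exactly with input $\bar v_{n-1}$, where $\bar v_0=0$.

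Consequently, if $\bar v_{n-1}$ equals a response plus a constant on an interval of length $W'$, then Lemma 2 shows that $\tilde v_n$ equals a response on a subinterval of length at least $W'/2-B$, on which $\tilde v_n-\bar v_n$ is constant. This defines a selection rule, and by the choice of $W$, all of the intervals contain a full cycle. Proposition 4(b) now gives a chain with $v_n(k)\ge P/(8J)-\eta>P/(16J)$ for some $k$ in the window, which is a contradiction. □

## 6 DEMANDS WITH BOUNDED DENSITIES

The orbits in Section 4 are sustained by the jumps of $\ell_t$. This section shows that, once the demands smooth these jumps, the dependence on the horizon is polynomial.

**Proposition 10** *If each demand has a density bounded by $\rho$, then Algorithm 1 satisfies*

$$\sum_{k=1}^N\alpha^k\,\mathbb E\{\mathrm{Gap}(r^k)^2\}=O\Big(\tau^4+\rho\,\tau^8\sum_{k=1}^N(\alpha^k)^2\Big).$$

**Proof** Fix $r$ and let $g_t=\mathbb E\{s_t\}$. We first bound the gap in terms of $g$. Let $y_t$ and $q_t=y_t-x_t$ be the inventories and orders of the policy $r$, and let $y_t^*$ and $q_t^*$ be those of an optimal policy on the same demands. Let $G_t(x)=\mathbb E\{\xi_t(x)\}$. Using convexity, the identity $y_j-y_j^*=\sum_{t\le j}(q_t-q_t^*)$ and the independence of the demands, we have

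$$\mathrm{Gap}(r)\le\mathbb E\sum_j\ell_j(y_j-d_j)(y_j-y_j^*)=\mathbb E\sum_t(q_t-q_t^*)G_t(y_t)\le\sum_tg_t\,\mathbb E\{q_t-q_t^*\}.$$

The last inequality holds because $G_t(y_t)\ge g_t$, with equality whenever $q_t>0$. At an iterate of the algorithm, Lemma 1 shows that the policy orders $O(\tau)$ units in total, and so does an optimal policy. Therefore,

$$\mathrm{Gap}(r)=O(\tau|g|_\infty).\tag{15}$$

Next, let $F_t(r)$ be the expected cost of time periods $t,\dots,\tau$ when we set $y_t=r_t$ and follow the policy $r$ afterwards. Let $t_0=t$, let $t_1<\dots<t_n$ be the later time periods at which an order is placed, and let $t_{n+1}=\tau+1$ and $g_{\tau+1}=0$. With probability 1, the derivative of the sample cost in the direction $g$ is

$$\sum_{i=0}^ng_{t_i}(s_{t_i}-s_{t_{i+1}})=g_ts_t+\sum_{i=1}^n(g_{t_i}-g_{t_{i-1}})s_{t_i}.$$

Whether an order is placed at time period $j$, and when the previous one was placed, depend only on the demands before $j$. The direction $s_j$ is independent of these demands. We can therefore replace each $s_j$ by $g_j$ when taking expectations, which gives

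$$\nabla F_t(r)\cdot g=\mathbb E\sum_{i=0}^ng_{t_i}(g_{t_i}-g_{t_{i+1}})=\frac12g_t^2+\frac12\mathbb E\sum_{i=0}^n(g_{t_i}-g_{t_{i+1}})^2\ge\frac12g_t^2.\tag{16}$$

The sample cost is $\tau$-Lipschitz in the maximum norm. It is affine away from at most $\tau^2$ hyperplanes, of the forms $r_i-r_j=d_i+\dots+d_{j-1}$ and $r_i=d_i+\dots+d_j$. Each of these sums of demands has a density bounded by $\rho$. The segment from $r$ to $r+z$ therefore meets one of the hyperplanes with probability at most $2\rho\tau^2|z|_\infty$, and

$$F_t(r+z)\le F_t(r)+\nabla F_t(r)\cdot z+4\rho\tau^3|z|_\infty^2.$$

Taking $z=-\alpha^ks^k$ and using (16), we obtain

$$\mathbb E\{F_t(r^{k+1})\mid r^k\}\le F_t(r^k)-\frac{\alpha^k}2g_t(r^k)^2+4\rho\tau^5(\alpha^k)^2.$$

We have $F_t\ge0$ and $F_t(r^1)\le3\tau$. The result follows by summing over $t$ and $k$ and applying (15). □

For $\rho\ge1$ and the constant step size $(\rho\tau^4N)^{-1/2}$, an iterate drawn uniformly from the first $N$ has expected squared gap $O(\tau^6\sqrt{\rho/N})$. Combining this with Proposition 7, when $\rho\le\exp(\tau^\gamma)$, the worst-case number of iterations that the best constant step size needs to reach a gap below $\tau^{-C}$ lies between $\sqrt\rho/\mathrm{poly}(\tau)$ and $\rho\,\mathrm{poly}(\tau)$.

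## 7 CONCLUSIONS

We showed that the method of Kunnumkal and Topaloglu can amplify its own discretization error by a factor that is superpolynomial in the horizon. With backlogging and time-varying costs, this excludes every distribution-free polynomial rate for schedules with at most $\tau$ constant stretches. It also excludes the rate $\mathrm{poly}(\tau)/\sqrt N$ for all step sizes that decrease to zero. A bound on the demand densities restores a polynomial guarantee, and the size of that bound necessarily enters the guarantee for constant step sizes.

Several questions remain. For smoothly decreasing step sizes, we have not excluded a rate $\mathrm{poly}(\tau)N^{-\beta}$ with $\beta<1/2$. Our construction does not cover stationary costs or lost sales. Finally, the best value of the exponent $\gamma$ is unknown.

## 8 APPENDIX

We finish the proof of Lemma 3 by choosing the counts so that (9) holds. The idea is to find a count whose response spends little time just below zero.

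*Comparing two counts.* Let $Y$ and $Y'$ be responses to the same input, with the same weight and with counts $m$ and $m+q$. Let $a=\omega w$ and $z\ge0$. We claim that

$$\operatorname{mean}(Y'-Y)\ge z+a(q+1)\quad\Longrightarrow\quad\#\{-z<Y\le0\}\le q.\tag{17}$$

Let $Z=Y'-Y$. Its increment at $k$ is at most $aq/P+a$, and is at most $aq/P$ if $Z(k)\ge0$. Let $k_0$ maximize $Z$. We show by induction that $Z(k_0-j)\ge z+a(q+1)-jaq/P$ for $0\le j\le P$. Given the bound for $j<P$, the first increment estimate gives $Z(k_0-j-1)\ge0$, and the second then gives the bound for $j+1$.

Hence $Z\ge z$ everywhere, and $\{Y>-z\}\subseteq\{Y'>0\}$. The latter set has $m+q$ elements, of which $m$ are hits of $Y$. This proves (17).

*Choosing a count.* Consider the stage for $c_i$, with current input $V$, and suppose that $E=|e_V|_\infty\le4\epsilon$. Let $Y_m$ be the response that the rule selects for count $m$. Recall that $Y_m-\operatorname{mean}Y_m$ is within $\zeta$ of $X$.

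For $m=m_i^-$, some index with $X>c_i+2\zeta$ is not a hit, so $\operatorname{mean}Y_m<-c_i-\zeta$. For $m=m_i^+$, some index with $X\le c_i-2\zeta$ is a hit, so $\operatorname{mean}Y_m>-c_i+\zeta$.

Let $n_i=m_i^+-m_i^-$ and $M=\lfloor\zeta/(2E+3a)\rfloor\ge1$. Divide $[m_i^-,m_i^+]$ into $M$ intervals with integer endpoints and lengths at most $n_i/M+1$, allowing length zero. Across one of them, say $[m,m+q]$, the mean increases by at least $2\zeta/M$. Since $an_i\le2\pi\epsilon^2\le\zeta$, we have

$$\frac{2\zeta}M\ge2E+3a+\frac{an_i}M\ge(2E+a)+a(q+1).$$

We use this count $m$ and write $Y=Y_m$. By (7), an index with $Y(k)\le0<Y(k+P/2)$ satisfies $Y(k)>-(2E+a)$. By (17), there are at most $q$ such indices in a cycle. The sequence $e_Y-e_V$ has mean zero, and by (6) it rises only at these indices. Therefore,

$$|e_Y-e_V|_\infty\le aq\le a+\frac{2an_i}{\zeta}(2E+3a).\tag{18}$$

*Summing over the stages.* Each index lies in $O(1)$ of the bands $\{|X-c_i|\le2\zeta\}$, so $\sum_in_i=O(P+n_0/\epsilon)=O(P)$. It follows that $\sum_ian_i/\zeta=O(\epsilon)$. The first terms in (18) add up to at most $3\epsilon\omega$. Starting from $|e_X|_\infty\le\epsilon$, induction over the stages shows that $E$ never exceeds $4\epsilon$ and that the total change is $O(\epsilon(|e_X|_\infty+\omega))$. This is (9). □
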